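\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RZ}{R_{\mathsf{ZDSC}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{\bf The Second-Order Rate of Zero-Delay Source Coding for Continuous-Time Vector Gauss--Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $n$-dimensional continuous-time Gauss--Markov process that must be tracked, without delay, from discrete messages. Tanaka, Skoglund and Ugrinovskii expressed the least mutual information rate $R(D)$ of a linear Gaussian sensor with mean-square error $D$ as a semidefinite program. We confirm their conjecture that no causal sensor does better, and then determine how closely source codes can approach this value. For uniformly well-conditioned problems, the least entropy rate of a zero-delay code is $R(D)+(V\log^2 n/32)^{1/3}+o(n^{1/3}\log^{2/3}n)$, where $V$ is an explicit function of the solution of the semidefinite program and is typically of order $n$. It follows that, in every fixed dimension, the coding rate is strictly larger than $R(D)$ whenever $R(D)>0$ and the driving noise is nondegenerate.
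\end{abstract}

\section{Introduction}

In this paper, we study the real-time reproduction of a continuous-time vector Gauss--Markov process under a mean-square error (MSE) constraint. Its cost can be measured by (i) the mutual information rate between the source and the reproduction, or (ii) the entropy rate of the discrete messages from which the reproduction is formed. The second cost exceeds the first for two competing reasons. If messages are sent rarely, the error covariance oscillates instead of staying at its best value. If they are sent often, a quantization overhead is paid many times. We compute the best compromise, including its leading constant, and prove that no code improves on it.

Our starting point is the work of Tanaka, Skoglund and Ugrinovskii \cite{TSU}. They minimized cost (i) over time-invariant linear Gaussian sensors and obtained a semidefinite representation of the optimal value $R(D)$. They conjectured that $R(D)$ is also optimal among general causal sensors, which would make it a lower bound on cost (ii). Tanaka et al.\ \cite{TZUS} studied time-varying sensor gains. The closest later work is by Cuvelier, Ogden and Tanaka \cite{COT}. For stable sources with nondegenerate noise, they showed that time-varying gains lead to the same semidefinite program, and used its value to bound the rate of sampled codes from below. Guo and Kostina \cite{GK} found the optimal causal code for the scalar Wiener process in a different model, where the timing of messages is free of charge. Kipnis et al.\ \cite{KGE} quantified the loss due to sampling the Wiener process when unlimited delay is allowed.

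More is known in discrete time. Tanaka et al.\ \cite{TKPM} proved the optimality of linear Gaussian sensors. Derpich and {\O}stergaard \cite{DO} and Stavrou et al.\ \cite{SOC} bounded the gap between costs (i) and (ii) by dithered quantization, and Atay et al.\ \cite{ACK} obtained a logarithmic gap for general systems. A parallel line of research concerns the cost of simulating a given channel. Li and El Gamal \cite{LE} introduced the Poisson functional representation for this purpose. Sriramu and Wagner \cite{SW} and Flamich et al.\ \cite{FSW} showed that $n$ uses of a nonsingular channel carry an overhead of $\frac12\log n$, and Li \cite{Li} gave a finite-blocklength achievability bound of this form.

We strengthen the main theorem of \cite{TSU} in two steps. The first is a short proof of their conjecture for every controllable source. The second, which is our main result, identifies the leading term of the gap between the optimal coding rate and $R(D)$ in high dimension. Its achievability part combines known channel simulation techniques with a suitable sampling period. Most of the work is in the converse. The converses for channel simulation do not apply, since a source code need not simulate any prescribed channel: it may keep the error non-Gaussian, stagger the updates of different coordinates, or sample arbitrarily fast and stay silent most of the time. To our knowledge, the order of the gap was not previously known, even for the Wiener process.

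Section~\ref{secprob} defines the three rates to be compared. Section~\ref{secmain} derives the main result, Section~\ref{secapp} applies it to specific sources, and Section~\ref{seccon} concludes. Two proofs, including the converse, are placed in the Appendix.

Notation: Logarithms are natural. We write $H$, $\mathsf h$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information and relative entropy. The Euclidean norm is $|\cdot|$, the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $I_n$ is the identity matrix. The path of $X$ over $[0,T]$ is $X_0^T$.

\section{Problem Formulation}
\label{secprob}

Let $(W_t,\mathcal F_t)$ be an $n$-dimensional standard Wiener process. The source is
\begin{equation}
dX_t=AX_t\,dt+B\,dW_t,\qquad X_0=0,
\end{equation}
where $A,B\in\mathbb R^{n\times n}$ and $(A,B)$ is controllable. Put $\Sigma=BB^\top$, let $\Sigma_t$ be the covariance of $X_t$, and let $\tilde\Sigma_t=\ee^{-At}\Sigma_t\ee^{-A^\top t}$. By controllability, $\Sigma_t\succ0$ for $t>0$. Given $D>0$, a reproduction $Y$ is required to satisfy
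\begin{equation}
\label{eqdist}
\limsup_{T\to\infty}\frac1T\int_0^T\E|X_t-Y_t|^2dt\le D.
\end{equation}
Its information rate is $\limsup_{T\to\infty}\frac1T I(X_0^T;Y_0^T)$.

\subsection{Linear Gaussian sensors}

Let $R(D)$ be the infimum of the information rate under \eqref{eqdist} when $Y$ is the Kalman--Bucy estimate based on $CX_t\,dt+dW'_t$, where $W'$ is an independent Wiener process and $(A,C)$ is detectable. Define the convex set
\[
\mathcal P=\{\Pi\succeq0:\ A\Pi+\Pi A^\top+\Sigma\succeq0,\ \Tr\Pi\le D\}.
\]
With its slack variable eliminated, the main result of \cite{TSU} reads as follows.

\begin{theorem}[{\cite[Theorem 2]{TSU}}]
\label{thmTSU}
The infimum $R(D)$ is attained, and
\begin{equation}
\label{eqsdp}
R(D)=\min_{\Pi\in\mathcal P,\ \Pi\succ0}\ \Tr A+\tfrac12\Tr(\Sigma\Pi^{-1}).
\end{equation}
\end{theorem}

Throughout, $P$ is a fixed minimizer in \eqref{eqsdp}, and
\begin{equation}
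\label{eqV}
S\triangleq AP+PA^\top+\Sigma\succeq0,\qquad V\triangleq\|P^{-1/2}SP^{-1}B\|_F^2.
\end{equation}
Notice that $R(D)=\frac12\Tr(P^{-1}S)$.

\subsection{General causal reproduction}

Let $R^*(D)$ be the infimum of the information rate over all measurable $\mathcal F_t$-adapted processes $Y$ satisfying \eqref{eqdist}, on any filtered space carrying $(W_t,\mathcal F_t)$. This class contains the class $\mathsf{GCR}$ of \cite{TSU}, which in turn contains the linear sensors. Hence the equality $R^*(D)=R(D)$ implies \cite[Conjecture 1]{TSU}.

\subsection{Zero-delay source coding}

As in \cite{TSU}, a zero-delay source code consists of a period $\tau>0$ and messages $m_1,m_2,\dots$ in a countable alphabet, where $m_k$ is a measurable function of $X_0^{k\tau}$. Write $m^k=(m_1,\dots,m_k)$. The reproduction is $Y_t=\E(X_t\mid m^{\lfloor t/\tau\rfloor})$. The quantity we wish to compute is
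\begin{equation}
\RZ(D)\triangleq\inf\ \limsup_{k\to\infty}\frac1{k\tau}\sum_{j=1}^kH(m_j)\quad\text{subject to \eqref{eqdist}},
\end{equation}
where the infimum is over all periods and all encoders. Since $\tau$ may be arbitrarily small and one symbol may stand for silence, event-triggered codes on an arbitrarily fine clock are included. Their timing information is counted in the rate.

\section{Main Result}
\label{secmain}

We first remove the restriction to linear sensors from Theorem~\ref{thmTSU}. For a filtration $\cG_t\subset\mathcal F_t$, set
\[
\hat X_t=\E(X_t\mid\cG_t),\qquad e_t=X_t-\hat X_t,\qquad P_t=\E e_te_t^\top .
\]

\begin{lemma}
\label{lemfeas}
If a $\cG_t$-adapted process satisfies \eqref{eqdist}, then along some sequence $T\to\infty$ we have $\Tr P_T\le D+1$ and $\frac1T\int_0^TP_t\,dt\to\bar P\in\mathcal P$.
\end{lemma}

\begin{proof}
Since $\limsup\frac1T\int_0^T\Tr P_t\,dt\le D$, there are arbitrarily large $T$ with $\Tr P_T\le D+1$. Along a subsequence the averages converge to some $\bar P\succeq0$ with $\Tr\bar P\le D$. Comparing $\hat X_{t+h}$ with $\ee^{Ah}\hat X_t$ gives $P_{t+h}\preceq\ee^{Ah}P_t\ee^{A^\top h}+\Sigma_h$. Therefore
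\[
\int_0^T\big(\ee^{Ah}P_t\ee^{A^\top h}-P_t+\Sigma_h\big)dt\succeq-\int_0^hP_t\,dt\succeq-h\Sigma_h .
\]
Dividing by $hT$ and letting $h\to0$, then $T\to\infty$, gives $A\bar P+\bar PA^\top+\Sigma\succeq0$.
\end{proof}

The next proof uses the usual maximum-entropy and convexity argument for sampled sources (cf.\ \cite{TKPM,COT}).

\begin{theorem}
\label{thmconj}
For every controllable $(A,B)$ and every $D>0$, $R^*(D)=R(D)$.
\end{theorem}

\begin{proof}
Only $R^*(D)\ge R(D)$ needs proof. Let $Y$ satisfy \eqref{eqdist} with finite information rate, and let $\cG_t=\sigma(Y_0^t)$. The Gaussian maximum-entropy bound gives
\begin{equation}
\label{eqmaxent}
I(X_t;\cG_t)\ge\tfrac12\log(\det\Sigma_t/\det P_t),
\end{equation}
so $P_t\succ0$ for $t>0$. Take a partition $1=t_0<\dots<t_k=T$ with steps $h_i=t_i-t_{i-1}$. The vectors $\xi_i=\ee^{-Ah_i}X_{t_i}-X_{t_{i-1}}\sim\mathcal N(0,\tilde\Sigma_{h_i})$ are mutually independent, and $\xi_i$ is independent of $\mathcal F_{t_{i-1}}$. Moreover, $\xi_i+e_{t_{i-1}}$ is determined by $X_T$, $\cG_T$ and $\xi_{i+1},\dots,\xi_k$. Write $\xi=(\xi_1,\dots,\xi_k)$. The chain rule, followed by the maximum-entropy bound for the error of the best linear estimate of $\xi_i$, yields
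\[
I(\xi;X_T,\cG_T)\ge\sum_iI(\xi_i;\xi_i+e_{t_{i-1}})\ge\sum_i f_{h_i}(P_{t_{i-1}}),
\]
where $f_h(\Pi)=\frac12\log\det(I_n+\tilde\Sigma_h\Pi^{-1})\ge0$. On the other hand,
\[
I(\xi;X_T,\cG_T)\le I(\xi;X_T)+I(X_0^T;\cG_T)-I(X_T;\cG_T),
\]
and $I(\xi;X_T)=\frac12\log(\det\Sigma_T/\det\Sigma_1)-(T-1)\Tr A$.

Choose the interior partition points to be $1+\theta+jh$, discard the terms of the two incomplete intervals, and average over $\theta\in(0,h)$. With \eqref{eqmaxent}, we obtain
\[
I(X_0^T;Y_0^T)\ge(T-1)\Tr A+\frac1h\int_1^{T-h}f_h(P_t)\,dt+\frac12\log\frac{\det\Sigma_1}{\det P_T}.
\]
The function $f_h$ is decreasing, and it is convex \cite[Lemma II.3]{DC}. Fix $\epsilon>0$. Along the sequence of Lemma~\ref{lemfeas}, the mean of $P_t$ over $[1,T-h]$ is eventually at most $\bar P+\epsilon P$. Hence the information rate is at least $\Tr A+f_h(\bar P+\epsilon P)/h$. As $h\to0$, this tends to
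\[
\Tr A+\tfrac12\Tr\big(\Sigma(\bar P+\epsilon P)^{-1}\big)\ge\Tr A+\frac{R(D)-\Tr A}{1+\epsilon},
\]
because $(\bar P+\epsilon P)/(1+\epsilon)$ is feasible in \eqref{eqsdp}. Let $\epsilon\to0$.
\end{proof}

We now turn to codes. Call a problem $(A,B,D)$ \emph{$K$-bounded} if
\[
\|P^{-1/2}AP^{1/2}\|\le K,\qquad\|P^{-1/2}B\|\le K,
\]
and \emph{$K$-regular} if in addition $B$ is nonsingular and $\|B^{-1}P^{1/2}\|\le K$. For the rest of this section and in the Appendix, we use the state $P^{-1/2}X_t$, and transform the distortion measure and $\mathcal P$ accordingly. The numbers $R(D)$, $\RZ(D)$ and $V$ are unchanged, and
\begin{equation}
\label{eqnormal}
P=I_n,\qquad S=A+A^\top+\Sigma,\qquad R(D)=\tfrac12\Tr S,\qquad V=\Tr(\Sigma S^2).
\end{equation}
For $K$-bounded problems, $R(D)$ and $V$ are $O(n)$.

A code cannot hold the error covariance at $P$, but it can make the covariance periodic with mean $P$.

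\begin{lemma}
\label{lemperiodic}
For a $K$-bounded problem and $0<\tau\le\tau_0(K)$, the equation $\dot\Pi=A\Pi+\Pi A^\top+\Sigma$ has a positive definite solution on $[0,\tau]$ with mean $I_n$ and $\Pi(\tau)-\Pi(0)=\tau S$. Moreover,
\begin{equation}
\label{eqItau}
\mathcal I_\tau\triangleq\frac12\log\frac{\det\Pi(\tau)}{\det\Pi(0)}=\tau\Big(R(D)+\frac{V\tau^2}{24}+O(n\tau^3)\Big),
\end{equation}
where the implied constant depends only on $K$.
\end{lemma}

\begin{proof}
Write $\Pi=I_n+\Theta$, so that $\dot\Theta=A\Theta+\Theta A^\top+S$. In spectral norm, the mean of $\Theta$ over $[0,\tau]$ has the form $(\mathrm{Id}+O(\tau))\Theta(0)+\tau S/2+O(\tau^2)$. For small $\tau$ it therefore vanishes for one symmetric $\Theta(0)$, and then $\Theta(t)=(t-\tau/2)S+O(\tau^2)$. Integrating the differential equation gives $\Theta(\tau)-\Theta(0)=\tau S$. Finally,
\[
\mathcal I_\tau=\int_0^\tau\big(\Tr A+\tfrac12\Tr(\Sigma\Pi^{-1})\big)dt,\qquad
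\Pi^{-1}=I_n-\Theta+(t-\tau/2)^2S^2+O(\tau^3),
\]
and $\Theta$ integrates to zero.
\end{proof}

Returning from $\Pi(\tau)$ to $\Pi(0)$ requires one use of a Gaussian channel. The following lemma is a variant of known simulation bounds \cite{LE,SW,Li}. Appendix~A proves it in the form we need.

\begin{lemma}
\label{lemsim}
Let $(e,\Delta)$ be jointly Gaussian with $\mathcal I=I(e;\Delta)<\infty$. There are a random element $U$ independent of $e$, a countably valued function $m$ of $(e,U)$, and a function $\Delta'$ of $(m,U)$ such that $(e,\Delta')$ has the law of $(e,\Delta)$. For some probability mass function $q$, the variable $-\log q(m)$ has finite variance and mean at most $\mathcal I+\frac12\log(1+\mathcal I)+c_0$, where $c_0$ is absolute.
\end{lemma}

These lemmas yield a code. Allow common randomness for the moment, and use it to draw $Y_0\sim\mathcal N(0,\Pi(0))$. Between sampling times let $\dot Y=AY$. Just before time $\tau$, the error $e=X-Y$ is $\mathcal N(0,\Pi(\tau))$. Apply Lemma~\ref{lemsim} to the joint law under which $\Delta\sim\mathcal N(0,\tau S)$ and $e-\Delta\sim\mathcal N(0,\Pi(0))$ are independent. Send $m$, and add $\Delta'$ to $Y$. The error is $\mathcal N(0,\Pi(0))$ again, and we repeat with independent copies $U_1,U_2,\dots$ of $U$. The time-averaged error covariance is exactly $P$.

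The common randomness $\mathcal U=(Y_0,U_1,U_2,\dots)$ can be removed. The errors just after the sampling times form a stationary Gaussian autoregression. Its noise covariance is positive definite, because $\Sigma_\tau\succ0$ and the regression matrix $\Pi(0)\Pi(\tau)^{-1}$ of $e-\Delta$ on $e$ is nonsingular. It is therefore stable and ergodic. Consequently the pairs consisting of $-\log q(m_k)$ and the distortion in period $k$ form a stationary ergodic sequence in $L^2$. Their running averages converge almost surely to their means, and have an integrable supremum by the maximal ergodic theorem. By conditional dominated convergence, the conditional expectations of these averages given $\mathcal U$ converge almost surely to the same limits.

Fix a value of $\mathcal U$ for which this holds. The resulting code is deterministic and satisfies $H(m_k)\le\E[-\log q(m_k)]$. It meets \eqref{eqdist}, and replacing $Y$ by the conditional mean does not increase the distortion. Thus \eqref{eqItau} gives
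\begin{equation}
\label{equpper}
\RZ(D)\le R(D)+\frac{V\tau^2}{24}+\frac{\frac12\log(1+n\tau)+O(1)}{\tau}+O(n\tau^3).
\end{equation}

The next lemma shows that the trade-off in \eqref{equpper} cannot be beaten, even if only the joint entropy of the messages is charged.

\begin{lemma}
\label{lemconverse}
Fix $K$ and $\epsilon\in(0,1)$. If $n\ge n_0(K,\epsilon)$, the problem is $K$-regular and $V\ge\epsilon n$, then every zero-delay source code satisfying \eqref{eqdist}, whatever its period, has
\[
\limsup_{k\to\infty}\frac{H(m^k)}{k\tau}\ge R(D)+(1-\epsilon)\Big(\frac{V\log^2n}{32}\Big)^{1/3}.
\]
\end{lemma}

The proof is in Appendix~B, and its plan is as follows. The excess of the rate over $R(D)$ dominates the energy of a certain drift of the time-reversed error process. We divide time into windows of length $n^{-1/3}$. If the estimate moves substantially in a window, the discreteness of the messages makes one linear functional of the source unusually predictable from the future. The drift must then spend energy of about $\frac13\log n$ in one direction, and these directions are nearly orthogonal for different windows. If the estimate barely moves for a time $r$, a quadratic function of the error grows at a known speed, which costs a further $Vr^3/24$.

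We can now state the main result.

\begin{theorem}
\label{thmmain}
Fix $K$, and let $V$ be given by \eqref{eqV}. As $n\to\infty$, uniformly over all $K$-regular problems of dimension $n$,
\begin{equation}
\label{eqmain}
\RZ(D)=R(D)+\Big(\frac{V\log^2n}{32}\Big)^{1/3}+o\big(n^{1/3}\log^{2/3}n\big).
\end{equation}
The inequality ``$\le$'' holds uniformly over all $K$-bounded problems. If $V/n$ is bounded away from zero, \eqref{eqmain} is achieved with the period $\tau=(4\log n/V)^{1/3}$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$, and put $V'=\max(V,\epsilon n)$ and $\tau=(4\log n/V')^{1/3}$. Then $n\tau^3=O(\log n)$ and $\frac12\log(1+n\tau)=(\frac13+o(1))\log n$. By \eqref{equpper},
\[
\RZ(D)-R(D)\le(1+o(1))\Big(\frac{V'\tau^2}{24}+\frac{\log n}{3\tau}\Big)=(1+o(1))\Big(\frac{V'\log^2n}{32}\Big)^{1/3}.
\]
For the lower bound, recall that $\sum_{j\le k}H(m_j)\ge H(m^k)\ge I(X_0^{k\tau};Y_0^{k\tau})$. Use Lemma~\ref{lemconverse} if $V\ge\epsilon n$, and Theorem~\ref{thmconj} otherwise. In all cases, the error in \eqref{eqmain} is at most a constant depending on $K$ times $(\epsilon n\log^2n)^{1/3}$ for large $n$. Since $\epsilon$ is arbitrary, the proof is complete.
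\end{proof}

\section{Application}
\label{secapp}

In this section, we specialize Theorem~\ref{thmmain} to two families of sources. First let $B=I_n$, $D=n$ and $\|A\|\le\frac12$, with arbitrary coupling between coordinates. The matrix $I_n$ belongs to $\mathcal P$ and minimizes $\Tr\Pi^{-1}$ subject to $\Tr\Pi\le n$. Hence $P=I_n$, the problem is $1$-regular, and $V=\|I_n+A+A^\top\|_F^2$. For the $n$-dimensional Wiener process ($A=0$) we obtain
\[
\RZ(n)=\frac n2+(1+o(1))\Big(\frac{n\log^2n}{32}\Big)^{1/3}.
\]

Next, fix any controllable $(A,B)$ and any $D>0$. Let $R_N(D)$ be the least rate of a zero-delay code for $N$ independent copies of the source with total distortion $ND$. The corresponding program \eqref{eqsdp} is convex and invariant under permutations and sign changes of the copies. Averaging over these symmetries shows that $I_N\otimes P$ is a minimizer. Thus $R(D)$ and $V$ are multiplied by $N$, while $K$ does not depend on $N$. Theorems~\ref{thmconj} and~\ref{thmmain} give
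\begin{equation}
\label{eqcopies}
NR(D)\le R_N(D)\le NR(D)+\big((V/32)^{1/3}+o(1)\big)N^{1/3}\log^{2/3}N .
\end{equation}
So the semidefinite program of \cite{TSU} is exactly the limiting coding rate per copy. If $B$ is nonsingular, the second inequality in \eqref{eqcopies} is an equality.

This has a consequence for a single source. Suppose that $B$ is nonsingular and $R(D)>0$. Then $S\ne0$ and $V>0$, so $R_N(D)>NR(D)$ for large $N$. Running $N$ copies of one code in parallel shows that $R_N(D)\le N\RZ(D)$. Therefore
\[
\RZ(D)>R(D)
\]
in every dimension $n\ge1$. In particular, the gap cannot be closed by sampling faster.

\section{Conclusion}
\label{seccon}

We showed that the semidefinite program of \cite{TSU} gives the least information rate of any causal sensor, and that its solution also determines the second-order term of the optimal zero-delay coding rate. The second-order converse uses the nonsingularity of $B$. For singular $B$ we have only the bounds \eqref{eqcopies}, and it is open whether the upper bound is tight. The exact value of $\RZ(D)$ in a fixed dimension also remains open.

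\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lemsim}}

We use the construction of \cite{LE}. Let $r(z,\cdot)$ be the density of the law of $\Delta$ given $e=z$ with respect to the law of $\Delta$. Let $U=(\theta_j,\Delta_j)_{j\ge1}$, where the $\theta_j$ are the arrival times of a unit Poisson process and the $\Delta_j$ are independent copies of $\Delta$. Put
\[
\nu=\arg\min_j\theta_j/r(e,\Delta_j),\qquad\Delta'=\Delta_\nu,\qquad\imath=\log r(e,\Delta').
\]
Given $e$, the points $(\theta_j/r(e,\Delta_j),\Delta_j)$ form a Poisson process whose intensity is Lebesgue measure times the conditional law of $\Delta$. Hence $\Delta'$ has that law, and $\theta_\nu\ee^{-\imath}$ is an independent unit exponential. Given $(e,\theta_\nu,\Delta')$, the other points form a Poisson process with the original intensity restricted to a subset. So $\nu-1$ is Poisson with mean at most $\theta_\nu$, and $\E(\nu\mid e,\Delta')\le1+\ee^{\imath}$.

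We have $\E\imath=\mathcal I$ and $\E\ee^{-\imath}\le1$. In terms of the canonical correlations $\rho_j$ of the pair, $\operatorname{Var}\imath=\sum\rho_j^2\le-\sum\log(1-\rho_j^2)=2\mathcal I$. Let $m=(l,\nu)$ with $l=\lceil\imath\rceil$, and define
\[
q(l,\nu)=\frac{q_0(l)\,a_l}{(a_l+\nu-1)(a_l+\nu)},\qquad a_l=1+\ee^l,\qquad q_0(l)\propto\exp\Big(-\frac{|l-\mathcal I|}{\sqrt{1+\mathcal I}}\Big).
\]
The sum over $\nu\ge1$ telescopes, so $q$ is a probability mass function. Furthermore,
\[
-\log q(m)\le\tfrac12\log(1+\mathcal I)+\frac{|l-\mathcal I|}{\sqrt{1+\mathcal I}}+\imath+\log(1+\ee^{-\imath})+2\log(1+\nu/a_l)+O(1).
\]
Since $\E(\nu/a_l)\le1$, every term is square integrable, and Jensen's inequality gives the bound on the mean. \qed

\subsection{Proof of Lemma \ref{lemconverse}}

We work under \eqref{eqnormal}, so $\|A\|,\|B\|,\|B^{-1}\|\le K$. Put
\[
\delta=n^{-1/3},\qquad L=\log n,\qquad t_k=k\tau,\qquad\cG_t=\sigma(m_k:t_k\le t).
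\]
The symbols $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are uniform over all problems and codes with the given $K$ and $\epsilon$. In particular, they are uniform in $\tau$. The dimension $n$ is assumed large. Let $G=\limsup_k H(m^k)/(k\tau)-R(D)$. Since $V\lesssim n$, we may assume that $G+1\le L/\delta$.

We begin with a reduction in the spirit of Witsenhausen \cite{Wit}. Replace the encoder by one that draws $m_k$, with fresh private randomness, from the original conditional law of $m_k$ given $(X_{t_k},m^{k-1})$. By induction on $k$, the law of $(X_t,m^k)$ is unchanged for every $t\ge t_k$. Hence so are $H(m^k)$ and $P_t$. We use this encoder from now on.

Let $p_t$ be the conditional density of $e_t$ given $\cG_t$, and let $\gamma$ be the density of $\mathcal N(0,I_n)$. Between sampling times, $p_t$ is a mixture of nondegenerate Gaussians, so it is smooth and positive. Define $\ell_t=\log(p_t/\gamma)(e_t)$ and, between sampling times,
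\[
b_t=\nabla\log(p_t/\gamma)(e_t),\qquad\beta_t=B^\top b_t,\qquad J_t=\E|b_t|^2\le K^2\,\E|\beta_t|^2.
\]
At sampling times, define
\[
\Delta_k=\hat X_{t_k}-\hat X_{t_k-},\quad\iota_k=-\log\mathbb P(m_k\mid m^{k-1}),\quad\kappa_k=-\log\mathbb P(m_k\mid X_{t_k},m^{k-1}).
\]
The $\Delta_k$ are martingale differences. The discreteness of the messages enters through the inequality $\kappa_k\ge0$. Finally, let $\cM$ be the $\sigma$-algebra generated by all messages, and let $\cH_t=\cM\vee\sigma(X_r:r\ge t)$.

\medskip
First, we express the excess rate as an energy. Fisher-information balances for filters appear in \cite{MN,New}, and backward diffusions for smoothing in \cite{ABDP}. We need a pathwise version with jumps.

\begin{claim}
\label{clrev}
We have $\int_1^TJ_t\,dt<\infty$ for every $T$. The process $\bar W$ defined on $[1,\infty)$ by $d\bar W_t=dW_t+(\beta_t-B^\top e_t)dt$ is a Wiener process in reversed time with respect to $(\cH_t)$. For $1\le u<t$,
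\begin{equation}
\label{eqbalance}
\begin{split}
\ell_t-\ell_u={}&\sum_{u<t_k\le t}\big(\iota_k-\kappa_k-e_{t_k}^\top\Delta_k-\tfrac12|\Delta_k|^2\big)\\
&+\frac12\int_u^t\big(e_r^\top Se_r-\Tr S-|\beta_r|^2\big)dr+\int_u^t\beta_r^\top d\bar W_r,
\end{split}
\end{equation}
where the last term is a backward It\^o integral.
\end{claim}

\begin{proof}
Let $t_{k-1}<u<t\le t_k$, with left limits understood at $t_k$. Given $m^{k-1}$, the error satisfies $de=Ae\,dr+B\,dW$ on $[u,t]$. Its densities are smooth and positive, with Fisher information at most $\Tr\Sigma_{u-t_{k-1}}^{-1}$. For such a diffusion, the time reversal theorem \cite{HP} states that $W+\int B^\top\nabla\log p_r(e_r)\,dr$ is a Wiener process in reversed time for the backward filtration of $e$. This process is $\bar W$. By the choice of encoder, the past of $X$ and $\cH_t$ are conditionally independent given $(X_t,m^{k-1})$. So the statement also holds for $(\cH_r)$.

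With $f=\log p_r$, the Fokker--Planck equation reads
\[
\partial_rf=-\Tr A-(Az)^\top\nabla f+\tfrac12\Tr(\Sigma\nabla^2f)+\tfrac12|B^\top\nabla f|^2 .
\]
Since $de=(Ae-\Sigma\nabla f)dr+B\,d\bar W$, the backward It\^o formula shows that $d\ell-\beta^\top d\bar W$ equals $dr$ times
\[
\partial_rf+(\nabla f+e)^\top(Ae-\Sigma\nabla f)-\tfrac12\Tr\big(\Sigma(\nabla^2f+I_n)\big)=\tfrac12\big(e^\top Se-\Tr S-|\beta|^2\big).
\]
This is \eqref{eqbalance} on $[u,t]$.

Next, $\E\ell_r=\E D(p_r\|\gamma)$ is nonnegative. It is bounded on $[1,T]$ because $\mathsf h(X_r\mid\cG_r)\ge\mathsf h(X_r)-H(m^{\lfloor T/\tau\rfloor})$. Taking expectations and letting $u\downarrow t_{k-1}$ (when $t_{k-1}\ge1$) shows that $J$ is integrable on $[1,T]$. Thus $\bar W$ and the integrals extend to the endpoints, and the intervals can be concatenated.

Also, $\ell_u\to\ell_{t_{k-1}}$ in probability. Indeed, continuity of affine substitutions in $L^1(\mathbb R^n)$ gives $p_u(e_u)\to p_{t_{k-1}}(e_{t_{k-1}})$ in $L^1$ when $e_{t_{k-1}}$ is given Lebesgue measure, and its true conditional law is absolutely continuous. Finally, by Bayes' rule the jump of $\ell$ at $t_k$ is $\iota_k-\kappa_k+\frac12|e_{t_k}|^2-\frac12|e_{t_k}+\Delta_k|^2$.
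\end{proof}

\begin{claim}
\label{clbudget}
There are arbitrarily large $T$ such that
\begin{equation}
\label{eqbudget}
\sum_{1<t_k\le T}\E\kappa_k+\frac12\int_1^T\E|\beta_t|^2dt\le(G+1)T .
\end{equation}
\end{claim}

\begin{proof}
We have $\E e_{t_k}^\top\Delta_k=0$, and therefore
\begin{equation}
\label{eqjumps}
\sum_{1<t_k\le T}\E|\Delta_k|^2=\Tr P_1-\Tr P_T+\int_1^T\Tr\big((S-\Sigma)P_t+\Sigma\big)dt .
\end{equation}
Take expectations in \eqref{eqbalance} and substitute \eqref{eqjumps}. The left side of \eqref{eqbudget} equals
\[
\sum_{1<t_k\le T}H(m_k\mid m^{k-1})-(T-1)R(D)-\frac12\int_1^T\Tr\big(\Sigma(I_n-P_t)\big)dt+\E\ell_1-\E\ell_T+\frac{\Tr P_T-\Tr P_1}2 .
\]
Let $T\to\infty$ as in Lemma~\ref{lemfeas}. Then $P_T$ is bounded and $\E\ell_T\ge0$. Since $I_n$ is a minimizer in \eqref{eqsdp}, the derivative of the objective at $I_n$ towards $\bar P\in\mathcal P$ is nonnegative. That is, $\Tr(\Sigma(I_n-\bar P))\ge0$. The expression above is thus at most $(G+1)T$ eventually.
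\end{proof}

We use two facts about a Gaussian law $\gamma'$ with covariance at most $cI_n$. Gross's inequality \cite{Gross} states that $D(p\|\gamma')\le\frac c2\int|\nabla\log(p/\gamma')|^2dp$. Talagrand's inequality \cite{Tal} states that $p$ and $\gamma'$ have a coupling with mean-square distance at most $2cD(p\|\gamma')$.

\begin{claim}
\label{clgauss}
Suppose that $t\ge1$ is not a sampling time.
\begin{itemize}
\item[(i)] If $\Theta$ is a $\cG_t$-measurable matrix with $\|\Theta\|\le1$ and rank at most $k$, then $\E|\Theta e_t|^2\le2k+2J_t$.
\item[(ii)] If $\Theta$ is deterministic and symmetric, then $\E|e_t^\top\Theta e_t-\Tr\Theta|\lesssim\|\Theta\|(\sqrt n+\sqrt{nJ_t}+J_t)$.
\item[(iii)] For $0<s\le1$, there is an $\cH_{t+s}$-measurable $\psi$ with $\E|\ell_t-\psi|\lesssim1+sJ_t$.
\end{itemize}
\end{claim}

\begin{proof}
By the two inequalities, $e_t$ can be coupled with a standard Gaussian vector, independent of $\cG_t$, at mean-square distance at most $J_t$. Parts (i) and (ii) follow by expanding the squares.

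For (iii), condition on $\cG_t$ and let $z=\ee^{-As}X_{t+s}-\hat X_t$. This is $e_t$ plus an independent $\mathcal N(0,\tilde\Sigma_s)$ vector. Let $p^s$ and $\gamma^s$ be the convolutions of $p_t$ and $\gamma$ with $\mathcal N(0,\tilde\Sigma_s)$, and put $\psi=\log(p^s/\gamma^s)(z)$. By Bayes' rule, $\ell_t-\psi$ is the log-likelihood ratio between the laws of $e_t$ given $z$ under the priors $p_t$ and $\gamma$. Its gradient in $e_t$ is $b_t$, and the second law is Gaussian with covariance at most $\tilde\Sigma_s\preceq O(s)I_n$. Gross's inequality gives $\E(\ell_t-\psi)\lesssim sJ_t$. The negative part of a log-likelihood ratio has mean at most $1$, which proves (iii).
\end{proof}

Next, we introduce the windows. Fix $T\ge6$ satisfying \eqref{eqbudget}, and let $M=\lfloor(T-2)/\delta\rfloor$. For an offset $\theta\in[0,\delta)$, put $a_j=1+\theta+j\delta$. The windows are $(a_j,a_{j+1}]$ for $0\le j<M$, and they satisfy $a_j+1\le T$. We discard the finitely many offsets for which an endpoint is a sampling time. A generic window is written $(a,a']$, and $\sum_k$ now runs over the sampling times in it. For a quantity $f$ attached to each window, define
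\[
\av f=\frac1{M\delta}\int_0^\delta\sum_{j=0}^{M-1}\E f\;d\theta .
\]
The \emph{fraction} of windows with a given property is the average $\av{\cdot}$ of its indicator. When $f$ depends on a time $r\in[a,a+1]$, the lag $r-a$ is held fixed, and our bounds are uniform in the lag. From \eqref{eqbudget}, \eqref{eqjumps} and $\Tr P_t\le2n+2J_t$, we obtain
\begin{equation}
\label{eqav}
\av{J_r}\lesssim\frac L\delta,\qquad\av{|e_r|^2}\lesssim n,\qquad\av{\textstyle\sum_k\kappa_k}\lesssim L,\qquad\av{\textstyle\sum_k|\Delta_k|^2}\lesssim n\delta=\delta^{-2}.
\end{equation}

Let $F=A+\Sigma$. For $a<r\le a+1$ and $r'=\min(r,a')$, define
\[
y_r=\sum_{a<t_k\le r'}\ee^{F^\top(t_k-r)}\Delta_k,\qquad v_r=B^\top y_r,\qquad
w_{r'}=\sum_{a<t_k\le r'}\ee^{A(r'-t_k)}\Delta_k=\hat X_{r'}-\ee^{A(r'-a)}\hat X_a .
\]
Set $v_r=0$ for all other $r$. The vector $w=w_{a'}$ is the movement of the estimate in the window. Orthogonality of martingale differences and \eqref{eqav} give
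\begin{equation}
\label{eqyw}
\av{|w|^2}\lesssim\delta^{-2},\qquad\av{|v_r|^2}\lesssim\delta^{-2},\qquad\av{|y_{r'}-w_{r'}|^2}\lesssim\delta^2\cdot\delta^{-2}=1 .
\end{equation}

For each fixed $r$, apply the Gram--Schmidt procedure, without normalization, to the vectors $v_r$ of the successive windows. Call the results $\tilde v_r$, and put $\hat v_r=\tilde v_r/|\tilde v_r|$, with $0/0=0$. These vectors are $\cG_r$-measurable. The \emph{energy} of a window is
\[
\mathcal E=\frac12\int_a^{a+1}(\hat v_r^\top\beta_r)^2dr .
\]
Let $Q_r$ be the orthogonal projection onto the span of the $\tilde v_r$ of all windows. Its rank is at most $1/\delta+1$, and
\begin{equation}
\label{eqbessel}
\sum_{\text{windows}}\mathcal E=\frac12\int_1^T|Q_r\beta_r|^2dr,\qquad\text{so that}\quad\av{\mathcal E}\lesssim L .
\end{equation}

\begin{claim}
\label{clorth}
$\av{|v_r-\tilde v_r|^2}\lesssim L/\delta$.
\end{claim}

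\begin{proof}
We have $v_r-\tilde v_r=Qv_r$, where $Q$ projects onto the span of the vectors of earlier windows. This $Q$ is $\cG_a$-measurable and has rank at most $1/\delta$. Thus $v_r-\tilde v_r=\Theta y_{r'}$, where $\Theta=QB^\top\ee^{F^\top(r'-r)}$ has the same two properties and $\|\Theta\|\lesssim1$. Now $w_{r'}=\E(\ee^{A(r'-a)}e_a+\zeta\mid\cG_{r'})$, where $\zeta\sim\mathcal N(0,\Sigma_{r'-a})$ is independent of $(e_a,\cG_a)$. By Jensen's inequality and Claim~\ref{clgauss}(i), $\E|\Theta w_{r'}|^2\lesssim1/\delta+J_a$. Conclude with \eqref{eqav} and \eqref{eqyw}.
\end{proof}

Put $dZ_r=d\bar W_r-\beta_r\,dr$ and $\Psi(s)=\int_a^{a+s}\tilde v_r^\top dZ_r$. For $2\delta\le s\le1$, call a window quantity $f$ \emph{$s$-predictable} if there is an $\cH_{a+s}$-measurable $\psi$ with $\av{|f-\psi|}\lesssim Ls/\delta$. A sum of boundedly many such quantities is again $s$-predictable. The next claim is the key step.

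\begin{claim}
\label{clpred}
$\Psi(s)$ is $s$-predictable.
\end{claim}

\begin{proof}
Let $t=a+s$. Between sampling times $de=Fe\,dr+B\,dZ$, and $e$ jumps by $-\Delta_k$ at $t_k$. Solving backwards from $t$ gives, for $a\le u\le t$,
\begin{equation}
\label{eqback}
e_u=\bar e_u-\int_u^t\ee^{F(u-r)}B\,dZ_r,\qquad\bar e_u=\ee^{F(u-t)}e_t+\sum_{u<t_k\le t}\ee^{F(u-t_k)}\Delta_k .
\end{equation}
The vector $\bar e_u$ is $\cH_t$-measurable. Write $e_u=\bar e_u+\xi_u+\rho_u$, where $\xi_u$ comes from $d\bar W$ and $\rho_u$ from $\beta\,dr$. Then $\xi_u$ is centered Gaussian and independent of $\cH_t$, with covariance at most $O(s)I_n$. By \eqref{eqav}, $\av{|\rho_u|^2}\lesssim s^2L/\delta$, and hence $\av{|\bar e_u|^2}\lesssim n$. We have
\[
e_u^\top Se_u-\big(\bar e_u^\top S\bar e_u+\E\xi_u^\top S\xi_u\big)=2\bar e_u^\top S\xi_u+\big(\xi_u^\top S\xi_u-\E\xi_u^\top S\xi_u\big)+2e_u^\top S\rho_u-\rho_u^\top S\rho_u .
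\]
The average absolute value of the right side is
\[
\lesssim\sqrt{ns}+s\sqrt n+s\sqrt{nL/\delta}+s^2L/\delta\lesssim Ls/\delta^2,
\]
since $n=\delta^{-3}$ and $\delta\le s\le1$. Therefore $\int_a^{a'}e_u^\top Se_u\,du$ is $s$-predictable.

Now consider \eqref{eqbalance} on $(a,a']$. The terms $\ell_a$ and $\ell_{a'}$ are $s$-predictable by Claim~\ref{clgauss}(iii) and \eqref{eqav}. The terms $\iota_k$ and $|\Delta_k|^2$ are $\cM$-measurable. The terms $\sum_k\kappa_k$, $\int_a^{a'}|\beta|^2dr$ and $\int_a^{a'}\beta^\top d\bar W$ have average absolute value $\lesssim L$, by \eqref{eqav} and the It\^o isometry. So the only remaining random term, $\sum_ke_{t_k}^\top\Delta_k$, is $s$-predictable. By \eqref{eqback},
\[
\sum_ke_{t_k}^\top\Delta_k=\sum_k\bar e_{t_k}^\top\Delta_k-\int_a^tv_r^\top dZ_r ,
\]
and thus $\int_a^tv_r^\top dZ_r$ is $s$-predictable. Finally, $v-\tilde v$ is $\cM$-measurable. The It\^o isometry, the Cauchy--Schwarz inequality and Claim~\ref{clorth} give
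\[
\Big\langle\Big|\int_a^t(v_r-\tilde v_r)^\top dZ_r\Big|\Big\rangle\lesssim\sqrt{Ls/\delta}+Ls/\delta\lesssim Ls/\delta .\qedhere
\]
\end{proof}

Let $\eta=\epsilon/2$. Choose an integer $i^*\ge0$ with $2^{-i^*-1}\le\eta/3$, and put
\[
\alpha=\frac{\eta}{6(i^*+1)},\qquad\mu=(1-\eta)\log\frac1\delta=\frac{1-\eta}3\log n .
\]
Call a window \emph{active} if $|w|\ge\delta^{-1+\alpha}$.

\begin{claim}
\label{clactive}
$\av{\mathcal E}\ge\mu\,\av{\mathbf 1\{\text{active}\}}-o(1)$.
\end{claim}

\begin{proof}
Let $s_{-1}=0$ and $s_i=(2\delta)^{2^{-i}}$ for $0\le i\le i^*$. Then $s_{i-1}\le s_i^2\le s_i/2$ and $\delta\le s_i/2$. By the It\^o isometry, the Cauchy--Schwarz inequality, \eqref{eqyw} and \eqref{eqbessel},
\[
\av{|\Psi(s_{i-1})|}\le\Big\langle\int_a^{a+s_{i-1}}|\tilde v_r|^2dr\Big\rangle^{1/2}\Big(1+\av{2\mathcal E}^{1/2}\Big)\lesssim\frac{\sqrt{Ls_{i-1}}}\delta\le\frac{Ls_i}\delta .
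\]
With Claim~\ref{clpred}, this shows that $\Psi_i=\Psi(s_i)-\Psi(s_{i-1})$ is $s_i$-predictable. Let $\psi_i$ be its predictor, and put
\[
d_i=\E\big(|\Psi_i-\psi_i|\ \big|\ \cM\big),\qquad\sigma_i^2=\int_{a+s_{i-1}}^{a+s_i}|\tilde v_r|^2dr .
\]
Call a window \emph{good} if $|y_{a'}-w|\le\delta^{-\alpha}$ and, for all $0\le i\le i^*$,
\[
d_i\le s_i\delta^{-1-\alpha},\qquad\int_a^{a+s_i}|v_r-\tilde v_r|^2dr\le s_i\delta^{-1-\alpha}.
\]
By Markov's inequality, \eqref{eqyw} and Claim~\ref{clorth}, the fraction of windows that are not good is $O(L\delta^\alpha)=o(1/L)$. Being good and being active are $\cM$-measurable events. It therefore suffices to show that $\E(\mathcal E\mid\cM)\ge\mu$ for a good active window.

For such a window and $a'\le r\le a+1$, the bound on $\|B^{-1}\|$ gives $|v_r|\gtrsim|y_{a'}|\gtrsim\delta^{-1+\alpha}$. Integrate $|\tilde v_r|^2=|v_r|^2-|v_r-\tilde v_r|^2$ over $[a+s_i/2,a+s_i]$. Since $3\alpha<1$, we get
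\begin{equation}
\label{eqratio}
\sigma_i^2\gtrsim s_i\delta^{-2+2\alpha},\qquad\text{and hence}\quad\sigma_i/d_i\gtrsim\delta^{2\alpha}s_i^{-1/2}.
\end{equation}

We now use F\"ollmer's entropy bound, in the form \cite[Proposition 1]{Leh}: if an adapted drift $\omega$ is added to a Wiener process, the relative entropy of the resulting law with respect to Wiener measure is at most $\frac12\E\int|\omega|^2$. Condition on $\cH_{a+s_i}$, which fixes $\tilde v$ and $\psi_i$. Apply the bound in reversed time on $[a+s_{i-1},a+s_i]$, to $\bar W$ and $\omega=-\hat v\hat v^\top\beta$. Since $\Psi_i=\int\tilde v^\top(d\bar W+\omega\,dr)$, data processing gives
\begin{align*}
\frac12\E\Big(\int_{a+s_{i-1}}^{a+s_i}(\hat v_r^\top\beta_r)^2dr\ \Big|\ \cH_{a+s_i}\Big)
&\ge D\big(\mathrm{Law}(\Psi_i\mid\cH_{a+s_i})\,\big\|\,\mathcal N(0,\sigma_i^2)\big)\\
&\ge\log\sigma_i-\log\E\big(|\Psi_i-\psi_i|\ \big|\ \cH_{a+s_i}\big)-1 .
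\end{align*}
The second inequality holds because a real variable at mean distance $d$ from a constant has differential entropy at most $\log(2\ee d)$. Take expectations given $\cM$, apply Jensen's inequality, and sum over $i$. By \eqref{eqratio},
\[
\E(\mathcal E\mid\cM)\ge\sum_{i=0}^{i^*}\Big(\log\frac{\sigma_i}{d_i}-1\Big)\ge\big(1-2^{-i^*-1}-2\alpha(i^*+1)\big)\log\frac1\delta-O(1)\ge\mu .\qedhere
\]
\end{proof}

Finally, we account for the windows that are not active. Define
\[
\Gamma=\tfrac12(\Sigma S+S\Sigma),\qquad x_t=(e_t^\top\Gamma e_t-\Tr\Gamma)/V ,
\]
and note that $\Tr(\Gamma S)=V$. Call a window a \emph{break} if $x_{a'}-x_a<(1-\eta)\delta$.

\begin{claim}
\label{clbreak}
The fraction of windows that are breaks but not active is $o(1/L)$.
\end{claim}

\begin{proof}
We have $e_{a'}+w=\ee^{A\delta}e_a+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma_\delta)$ is independent of $e_a$. Put $\Theta=\ee^{A^\top\delta}\Gamma\ee^{A\delta}-\Gamma$, so that $\|\Theta\|\lesssim\delta$. Then
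\[
V(x_{a'}-x_a)+w^\top\Gamma w=e_a^\top\Theta e_a+\zeta^\top\Gamma\zeta+2\zeta^\top\Gamma\ee^{A\delta}e_a-2w^\top\Gamma e_{a'} ,
\]
and $\Tr\Theta+\Tr(\Gamma\Sigma_\delta)=\delta V+O(n\delta^2)$. By Claim~\ref{clgauss}(ii), $\av{|e_a^\top\Theta e_a-\Tr\Theta|}\lesssim L/\delta$. The terms $\zeta^\top\Gamma\zeta-\Tr(\Gamma\Sigma_\delta)$ and $\zeta^\top\Gamma\ee^{A\delta}e_a$ have average absolute value $\lesssim\sqrt{n\delta}=1/\delta$. Since $w$ is $\cG_{a'}$-measurable, Claim~\ref{clgauss}(i) with rank one and \eqref{eqyw} give $\av{|w^\top\Gamma e_{a'}|}\lesssim\delta^{-1}\sqrt{L/\delta}$. Altogether,
\[
\av{|V(x_{a'}-x_a-\delta)+w^\top\Gamma w|}\lesssim L\delta^{-3/2}.
\]
The quantity being averaged is at most $\delta^{-7/4}$ outside a fraction $O(L\delta^{1/4})$ of the windows. If one of the remaining windows is not active, then $V\ge\epsilon\delta^{-3}$ gives
\[
|x_{a'}-x_a-\delta|\lesssim\delta^3(\delta^{-7/4}+\delta^{-2+2\alpha})=o(\delta),
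\]
so it is not a break.
\end{proof}

\begin{claim}
\label{clsaw}
With $\lambda=\delta^{2/3}$, for every offset $\theta$,
\[
\frac12\int_1^T\E|(I_n-Q_t)\beta_t|^2dt\ge\frac V2\int_1^T\E\min(x_t^2,\lambda^2)\,dt-O(TL\delta^{-2/3}).
\]
\end{claim}

\begin{proof}
Let $\chi(x)=\max(-\lambda,\min(x,\lambda))$ and $\phi=\chi(x_t)B^\top Se_t$. Then
\[
\tfrac12|(I_n-Q_t)\beta_t|^2\ge\beta_t^\top\phi-\tfrac12|\phi|^2-\beta_t^\top Q_t\phi .
\]
For a vector field $f$, integration by parts against $p_t$ gives $\E b_t^\top f(e_t)=\E[e_t^\top f(e_t)-\operatorname{div}f(e_t)]$. We apply this to the field $B\phi$. This is legitimate because the field is locally Lipschitz with linear growth, its divergence has quadratic growth, and $e_t,b_t\in L^2$. It yields
\[
\E\beta_t^\top\phi=V\,\E[x_t\chi(x_t)]-\frac2V\E\big[\chi'(x_t)\,e_t^\top\Gamma\Sigma Se_t\big]\ge V\,\E\chi(x_t)^2-O(1+J_t/n).
\]
Since $\Tr(S\Sigma S)=V$, parts (ii) and (i) of Claim~\ref{clgauss} give
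\[
\E|\phi|^2\le V\,\E\chi(x_t)^2+O\big(\lambda^2(\sqrt n+\sqrt{nJ_t}+J_t)\big),\qquad\E|\beta_t^\top Q_t\phi|\lesssim\lambda(1/\delta+J_t).
\]
Integrate over $t$ and use $\int_1^TJ_t\,dt\lesssim TL/\delta$. The errors total $O(T(1+\lambda^2\sqrt L\,\delta^{-2}+\lambda L/\delta))$, which is $O(TL\delta^{-2/3})$.
\end{proof}

It remains to combine the two costs. Add \eqref{eqbessel} to Claim~\ref{clsaw}, average over $\theta$, and use \eqref{eqbudget} together with Claims~\ref{clactive} and~\ref{clbreak}. This gives
\begin{equation}
\label{eqcombine}
(G+1)T\ge M\Big\langle\mu\,\mathbf 1\{\text{break}\}+\frac{V\delta}2\min(x_a^2,\lambda^2)\Big\rangle-O(T/\delta).
\end{equation}
We bound the right side for each offset and each sample path. Let
\[
g=\min_{r>0}\Big(\frac{(1-\eta)^2Vr^2}{24}+\frac\mu r\Big)=(1-\eta)^{4/3}\Big(\frac{V\log^2n}{32}\Big)^{1/3}.
\]
Cut the sequence $a_0,\dots,a_{M-1}$ into runs at the breaks. The number of runs is at most one plus the number of breaks. Within a run, $x$ increases by at least $(1-\eta)\delta$ from each point to the next.

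Suppose that $k\ge1$ points of a run have $|x|\le\lambda$. Their values are $(1-\eta)\delta$-separated, so the sum of their squares is at least $(1-\eta)^2\delta^2(k^3-k)/12$. Together with one charge $\mu$, these points contribute at least
\[
\mu+\frac{(1-\eta)^2V\delta^3(k^3-k)}{24}\ge k\delta\Big(g-\frac{V\delta^2}{24}\Big),
\]
by the definition of $g$ with $r=k\delta$. Each point with $|x|>\lambda$ contributes $V\delta\lambda^2/2\ge\delta g$, because $V\lambda^2\ge\epsilon\delta^{-5/3}$ and $g\lesssim L/\delta$.

Summing over the runs, and using $V\delta^2\lesssim1/\delta$ and $M\delta\ge T-3$, we obtain from \eqref{eqcombine} that
\[
(G+1)T\ge(T-3)g-\mu-O(T/\delta).
\]
Letting $T\to\infty$ gives $G\ge g-O(n^{1/3})$. Since $(1-\eta)^{4/3}\ge1-2\epsilon/3$ and $g\gtrsim n^{1/3}\log^{2/3}n$, Lemma~\ref{lemconverse} follows for large $n$. \qed

\end{document}
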